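# Collapse to the boundary of a nested particle filter with centred jittering in state–space Markov models with bounded Lipschitz likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested particle filter of Crisan and Míguez estimates the static parameters of a state–space Markov model recursively. It diversifies its samples with a jittering kernel that is centred at the current sample and supported on a compact parameter set. We ask where the samples end up when the algorithm runs indefinitely with a fixed number of particles. We assume that the likelihoods are bounded above and away from zero and that the model is Lipschitz in the parameters. We prove that the parameter path of the surviving lineage has the same null sets as the jittering chain, which never sees the data, provided that this chain has uniformly bounded expected quadratic variation. Every centred kernel has this property. If its variance is also locally bounded away from zero in the interior, then all particles converge almost surely to a single *boundary* point, for any number of particles and any observations. Uniform convergence over time then fails whenever the posterior concentrates at an interior point. For mixing, identifiable and well-specified models on a cube, with kernels such as the symmetrically truncated Gaussian and the usual polynomial tuning, the expected total time spent near the true parameter lies between two powers of the number of particles. For Gaussian random-walk jittering on the logit scale, the expected time spent in an interior compact set up to time $T$ is $O(\sqrt T)$.

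## 1 Introduction

A common way of estimating static parameters with a particle filter is to perturb, or *jitter*, the parameter samples as the observations arrive [14, 16, 17]. We study the long-run effect of this step on the nested particle filter of Crisan and Míguez [4, 5].

### 1.1 Background

The nested filter propagates $N$ samples in a compact parameter set $D$, each with its own filter of $M$ particles in the state space. It yields an approximation $\mu_t^N$ of the posterior distribution $\mu_t$ of the parameter. Its consistency over finite horizons is proved in [5]. The main theorems of [4] state that, under a stability hypothesis, the error vanishes uniformly over time as $N=M\to\infty$ and the parameter is asymptotically identified. That hypothesis cannot be met when $D$ has more than one point (Remark 1), so these theorems do not settle how the algorithm behaves in the long run.

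Two features of [4] prompt our question. The jittering kernel is required to be centred and supported on $D$, so the Markov chain that it generates is a bounded martingale. In addition, the parameter values along the ancestry of a particle are treated as a realisation of that chain [4, Section 5.2]. A bounded martingale that keeps moving in the interior ends at the boundary. On the other hand, resampling biases the ancestry towards values that explain the data, and it does so infinitely often. *Which of the two effects prevails?*

Later work on long horizons does not appear to answer this. Chen, Gerber, Andrieu and Douc [2] prove the consistency of the exact filter under vanishing artificial dynamics, and leave open how the particle error depends on time. Gerber [12] shows that a particle filter with fixed $N$ can make large errors infinitely often. For a class of stable filters, Del Moral and Gerber [8] show that $N$ of order $\log T$ prevents such errors up to time $T$ with high probability. The failure described below is of a different kind: it is permanent, and it can occur on a polynomial time scale.

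### 1.2 Contributions

For models with bounded likelihoods and Lipschitz dependence on the parameter, we prove the following.

- On paths of finite quadratic variation, the law of the surviving lineage is equivalent to the law of the jittering chain. This holds for arbitrary jittering kernels.
- With a non-degenerate centred kernel, the filter converges almost surely to a point mass on $\partial D$. The conclusions of Theorems 1 and 2 of [4] then fail whenever the posterior concentrates at an interior point.
- For mixing, identifiable and well-specified models on a cube, with symmetrically truncated kernels and polynomial tuning, the expected time spent near the true parameter is polynomial in $N$.
- A Gaussian random walk on the logit scale, which is a common way of handling constraints [15], also leaves the filter near the boundary most of the time.

The surviving lineage is known in population genetics as the common ancestor process [1, 10, 20]. From that field we borrow the weighting of individuals by their neutral fixation probabilities, or reproductive values [18], and the removal of selection by a change of measure [6]. The passage to an infinite horizon follows the criterion of Kakutani and of Kabanov, Liptser and Shiryaev [19]. Our main technical step is a change of measure that makes the surviving lineage *exactly* a jittering chain, and whose cost is controlled by the squared diameter of the particle cloud in spite of the noise of the inner filters.

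### 1.3 Organisation of the paper

Sections 2 and 3 describe the model and the algorithm, and Section 4 summarises the results. The collapse is proved in Section 5. Section 6 bounds the time that the filter spends in the interior, and Section 7 contains the conclusions.

## 2 Background

### 2.1 Notation and preliminary results

We write $(h,\mu)=\int h\,d\mu$ and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. Two measures are *equivalent* if they have the same null sets. The positive constants $c$ and $C$ may change from line to line. We use four standard facts.

- **(P1)** Let $\xi_t$ be adapted, non-negative and uniformly bounded, and let $\hat\xi_t$ be its conditional mean given the past. Almost surely (a.s.), $\sum\xi_t$ and $\sum\hat\xi_t$ converge or diverge together. When they diverge, the ratio of their partial sums tends to 1 [11].
- **(P2)** A square-integrable martingale converges a.s. on the event where its conditional variances are summable [9].
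- **(P3)** If $Q$ has density $Z_t$ with respect to $P$ on $\mathcal F_t$ and $Z_\infty=\limsup Z_t$, then $Q(A)=E_P[Z_\infty 1_A]+Q(A\cap\{Z_\infty=\infty\})$ for $A\in\mathcal F_\infty$ [9].
- **(P4)** Suppose that the $m$-step transition laws of a Markov chain all dominate $\lambda\varphi$, where $\lambda>0$ and $\varphi$ is a probability measure. From any starting point, the average of a bounded function $f$ over $n$ steps differs from its stationary mean by $\eta$ or more with probability at most $Ce^{-cn}$. The constants depend only on $m,\lambda,\eta$ and $\|f\|_\infty$ [13].

### 2.2 State–space Markov models in discrete time

The parameter belongs to a compact set $D\subset\mathbb R^d$ and has prior $\mu_0$. Given its value $\theta$, the state $X_t$ is a Markov chain on a Borel set $\mathcal X\subseteq\mathbb R^{d_x}$, with initial law $\tau_0$ and kernels $\tau_{t,\theta}(dx|x')$. The observation $y_t$ has likelihood $g_{t,\theta}(y_t|x)$ given $X_t=x$. If $u_t(\theta)$ is the likelihood of $y_t$ given $y_{1:t-1}$ and $\theta$, then
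$$\mu_t=\Lambda_t(\mu_{t-1}),\qquad (h,\Lambda_t(\mu))=\frac{(hu_t,\mu)}{(u_t,\mu)}.$$

**Remark 1.** The stability hypothesis of [4] requires compositions of the maps $\Lambda_t$ to forget their initial measure, uniformly over all probability measures on $D$. Since $\Lambda_t(\delta_\theta)=\delta_\theta$, it fails unless $D$ is a singleton. Our results therefore do not formally contradict the theorems of [4]. They show that, for non-degenerate centred kernels, weakening this hypothesis cannot restore the conclusions when the posterior concentrates in the interior.

## 3 Nested particle filtering algorithm

### 3.1 Sampling in the parameter space

Let $\kappa_t$, $t\ge1$, be Markov kernels on $D$. The *jittering chain* is given by $\zeta_0\sim\mu_0$ and $\zeta_t\sim\kappa_t(\zeta_{t-1},\cdot)$, and its law is denoted by $\mathbb K$. The kernels of [4] have the form
$$\kappa_t(\theta,\cdot)=\kappa(\theta,\cdot)=(1-\epsilon)\delta_\theta+\epsilon\,\bar\kappa(\theta,\cdot),\tag{1}$$
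with $0<\epsilon\le N^{-p/2}$ for some $p\ge1$. Unless stated otherwise, we allow any $\epsilon\in(0,1]$. A draw from $\bar\kappa$ is called a *jump*.

**Definition 1.** The kernel $\bar\kappa$ is *centred* if $\int\theta'\bar\kappa(\theta,d\theta')=\theta$ for all $\theta\in D$. It is *non-degenerate* if $v(\theta)=\int\|\theta'-\theta\|^2\bar\kappa(\theta,d\theta')$ is bounded away from 0 on every compact subset of the interior of $D$.

In [4], $\bar\kappa$ is centred and has a density. No centred density exists at an extreme point of the convex hull of $D$, so we read the density requirement as applying to interior points. Any such kernel that is weakly continuous in the interior is non-degenerate. Examples are the Beta kernel with mean $\theta$ and fixed precision on $[0,1]$, and a Gaussian with mean $\theta$ truncated to the symmetric set $D\cap(2\theta-D)$.

### 3.2 The algorithm and its ancestral path

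**Algorithm 1** ([4, 5]).

1. *Initialisation.* Draw $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$ independently, for $i\le N$ and $j\le M$.
2. *Recursive step.* For $t\ge1$:
   - (a) Draw $\bar\theta_t^{(i)}\sim\kappa_t(\theta_{t-1}^{(i)},\cdot)$, independently over $i$.
   - (b) For each $i$, draw $\bar x_t^{(i,j)}\sim\tau_{t,\bar\theta_t^{(i)}}(\cdot|x_{t-1}^{(i,j)})$ for $j\le M$, and give these points the weights $g_{t,\bar\theta_t^{(i)}}(y_t|\bar x_t^{(i,j)})$. Let $U_t^{(i)}$ be the average weight. Resample multinomially to obtain $\tilde x_t^{(i,j)}$, $j\le M$.
   - (c) Draw independent indices $\alpha_t^{(1)},\dots,\alpha_t^{(N)}$ with probabilities proportional to $U_t^{(1)},\dots,U_t^{(N)}$. For $l=\alpha_t^{(i)}$, set $\theta_t^{(i)}=\bar\theta_t^{(l)}$ and $x_t^{(i,j)}=\tilde x_t^{(l,j)}$.

The output is $\mu_t^N=\frac1N\sum_i\delta_{\theta_t^{(i)}}$.

Let $S_{t,l}$ be the event that $\alpha_t^{(i)}=l$ for all $i$, which we call a *sweep*. Under our assumptions, sweeps occur infinitely often a.s. (Lemma 1). Hence exactly one particle at time $t$, with index $I_t$, has descendants at all later times. The *ancestral path* is
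$$\vartheta_t=\theta_t^{(I_t)},\qquad\text{and it satisfies}\qquad \vartheta_{t+1}=\bar\theta_{t+1}^{(I_t)}.$$
Its law is denoted by $\mathbb L$.

## 4 Summary of theoretical results

All the results assume that

(i) the likelihoods are bounded above and away from 0, and

(ii) the likelihoods and the transition kernels are Lipschitz in $\theta$.

These conditions are made precise in Section 5.1. Results 1, 2 and 4 hold for all $N,M\ge1$ and for any fixed observation sequence, without mixing assumptions.

**Result 1** (Theorem 1). *The laws $\mathbb L$ and $\mathbb K$ are equivalent on the set of paths with finite quadratic variation. If the expected quadratic variation of the jittering chain is bounded uniformly over its starting point and time, they are equivalent on the whole path space.*

**Result 2** (Theorem 2). *If $\bar\kappa$ is centred and non-degenerate, then $\mu_t^N\to\delta_{\theta_\infty}$ a.s., with $\theta_\infty\in\partial D$.*

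**Result 3** (Theorem 3). *Let the model be time-homogeneous, mixing and identifiable on $D=[0,1]^d$. Let the data be generated by an interior point $\theta_*$, near which the prior density is bounded below. Let $\bar\kappa$ be a symmetrically truncated Gaussian, $M=N$ and $\epsilon=N^{-p/2}$ with $p\ge1$. For large $N$, the expected number of times at which some particle lies in a given interior compact neighbourhood of $\theta_*$ is between $cN^{1/(2d+1)}$ and $N^C$.*

**Result 4** (Theorem 4). *If $D=[0,1]^d$ and a jump adds independent centred Gaussian variables to the logits of the coordinates, then the expected number of visits to an interior compact set up to time $T$ is $O(\sqrt T)$.*

## 5 Collapse over time

### 5.1 Notation and assumptions

In this section the observations are fixed, and $P$ is the law of the algorithm.

**A.1.** There is $a<\infty$ such that $1/a\le g_{t,\theta}(y_t|x)\le1$ for all $t,\theta,x$.

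**A.2.** There is $L<\infty$ such that, for all $t,x,\theta,\theta'$,
$$|g_{t,\theta}(y_t|x)-g_{t,\theta'}(y_t|x)|\le L\|\theta-\theta'\|,\qquad \|\tau_{t,\theta}(\cdot|x)-\tau_{t,\theta'}(\cdot|x)\|_{TV}\le L\|\theta-\theta'\|.$$

Assumption A.1 is made in [4]. Assumption A.2 follows from the Lipschitz assumption of [4] when $\mathcal X$ has finite volume.

Write $\bar{\boldsymbol\theta}_t$, $\boldsymbol\alpha_t$ and $\mathbf x_t$ for the arrays $(\bar\theta_t^{(i)})$, $(\alpha_t^{(i)})$ and $(x_t^{(i,j)})$. Let $\mathcal F_0$ be generated by the initial particles, and put
$$\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\bar{\boldsymbol\theta}_t),\qquad \mathcal F_t=\mathcal G_t\vee\sigma(\boldsymbol\alpha_t,\mathbf x_t).$$
We work on the canonical space of these variables. The conditional law of $(\boldsymbol\alpha_t,\mathbf x_t)$ given $\mathcal G_t$ is denoted by $\Gamma_t(\bar{\boldsymbol\theta}_t,\mathbf x_{t-1};\cdot)$. Finally, let
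$$R_t=\operatorname{diam}\{\theta_{t-1}^{(i)},\bar\theta_t^{(i)}:i\le N\},\qquad q=(aN)^{-N},\qquad L_1=3aLNM.$$

**Lemma 1.** *Under A.1 and A.2, $P(S_{t,l}|\mathcal G_t)\ge q$ for every $l$, and*
$$\|\Gamma_t(\boldsymbol\theta,\mathbf x;\cdot)-\Gamma_t(\boldsymbol\theta',\mathbf x;\cdot)\|_{TV}\le L_1\max_i\|\theta^{(i)}-\theta'^{(i)}\|.\tag{2}$$

**Proof.** Each normalised outer weight is at least $1/(aN)$, which gives the first claim.

Let $\delta$ be the maximum in (2). Each of the $NM$ draws from the transition kernels can be coupled with failure probability at most $L\delta$. If all of them agree, the unnormalised weights, both inner and outer, lie in $[1/a,1]$ and differ by at most $L\delta$. The normalised versions of two positive vectors $w,w'$ are within $\sum|w_k-w_k'|/\sum w_k$ in total variation. Hence each of the $NM+N$ resampling draws can be coupled with failure probability at most $aL\delta$. Adding these bounds gives (2). □

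### 5.2 A change of measure

**Lemma 2.** *Under A.1 and A.2, there is a probability measure $Q$, with density $Z_t=H_1\cdots H_t$ with respect to $P$ on $\mathcal F_t$, such that:*

*(i) $E_P[H_t|\mathcal G_t]=1$, $\ q\le H_t\le 1/q$ and $|H_t-1|\le 2L_1q^{-3}R_t$.*

*(ii) Under $Q$, the law of $\vartheta_0$ is equivalent to $\mu_0$, and the conditional law of $\vartheta_{t+1}$ given $\mathcal F_t$ and $I_t$ is $\kappa_{t+1}(\vartheta_t,\cdot)$.*

**Proof.** *Step 1: reproductive values.* Start from the inner particles $\mathbf x$ at time $t$, and run steps (b) and (c) forever with every parameter frozen at $\theta$. Let $\rho_t^i(\theta,\mathbf x)$ be the probability that $I_t=i$ in this frozen system. Lemma 1 gives $\rho_t^i\ge q$. Conditioning on one step gives
$$\rho_{t-1}^l(\theta,\mathbf x)=\int\sum_{i:\,\alpha^{(i)}=l}\rho_t^i(\theta,\mathbf x')\ \Gamma_t\big((\theta,\dots,\theta),\mathbf x;d\boldsymbol\alpha,d\mathbf x'\big).\tag{3}$$

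Couple the systems frozen at $\theta$ and at $\theta'$ step by step. The index $I_t$ is determined at the first sweep, and the probability of no sweep in $n$ steps is at most $(1-q)^n$. By (2),
$$\|\rho_t(\theta,\mathbf x)-\rho_t(\theta',\mathbf x)\|_{TV}\le\sum_{n\ge0}(1-q)^nL_1\|\theta-\theta'\|=\frac{L_1}{q}\|\theta-\theta'\|.\tag{4}$$

For the actual algorithm, define the probability vectors
$$\rho_t=\rho_t(\theta_t^{(1)},\mathbf x_t),\qquad \Pi_t^l=\sum_{i:\,\alpha_t^{(i)}=l}\rho_t^i,\qquad \pi_t^l=E_P[\Pi_t^l|\mathcal G_t].$$
On $S_{t,k}$ we have $\Pi_t^l=1_{\{l=k\}}$, so $\pi_t^l\ge q$.

In the integral defining $\pi_t^l$, replace $\theta_t^{(1)}$ by $\theta_{t-1}^{(1)}$. By (4), this changes it by at most $L_1R_t/q$. Next replace every parameter in $\Gamma_t$ by $\theta_{t-1}^{(1)}$. By (2), this changes it by at most $L_1R_t$. By (3), the result is $\rho_{t-1}^l$. Therefore
$$|\pi_t^l-\rho_{t-1}^l|\le 2L_1R_t/q.\tag{5}$$

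*Step 2: correction by sweeps.* We remove the discrepancy (5) by adding mass to the sweep events. Put $\lambda_t=\min_l\rho_{t-1}^l/\pi_t^l\in[q,1]$ and
$$H_t=\lambda_t+\sum_{l=1}^N(\rho_{t-1}^l-\lambda_t\pi_t^l)\,\frac{1_{S_{t,l}}}{P(S_{t,l}|\mathcal G_t)}.$$
The coefficients in parentheses are non-negative and add up to $1-\lambda_t$. Hence $E_P[H_t|\mathcal G_t]=1$ and $\lambda_t\le H_t\le\lambda_t+(1-\lambda_t)/q$. By (5), $1-\lambda_t\le2L_1R_t/q^2$, and (i) follows. Moreover,
$$E_P[H_t\Pi_t^l|\mathcal G_t]=\lambda_t\pi_t^l+(\rho_{t-1}^l-\lambda_t\pi_t^l)=\rho_{t-1}^l.\tag{6}$$

Define $Q$ by the Ionescu-Tulcea theorem, keeping the initialisation and step (a) unchanged and multiplying $\Gamma_t$ by $H_t$. Then $Q(S_{t,l}|\mathcal G_t)\ge q^2$, so the ancestral path is also defined $Q$-a.s.

*Step 3: the ancestral path under $Q$.* Fix $t$ and $i$. For $n\ge t$, let $m_n$ be the sum of $\rho_n^j$ over the particles $j$ at time $n$ that descend from particle $i$ at time $t$. By (6), $E_Q[m_{n+1}|\mathcal G_{n+1}]=m_n$. After the next sweep, $m_n=1_{\{I_t=i\}}$. Bounded convergence yields
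$$Q(I_t=i\,|\,\mathcal G_{t+1})=m_t=\rho_t^i.$$
The right-hand side is $\mathcal F_t$-measurable. Thus $I_t$ and $\bar{\boldsymbol\theta}_{t+1}$ are conditionally independent given $\mathcal F_t$, and $\vartheta_{t+1}=\bar\theta_{t+1}^{(I_t)}$ has the stated conditional law. Finally, $Q(\vartheta_0\in A)=E\sum_i\rho_0^i1_A(\theta_0^{(i)})$ lies between $Nq\,\mu_0(A)$ and $N\mu_0(A)$. □

Since $I_{t-1}=\alpha_t^{(I_t)}$, the $\sigma$-algebras $\mathcal F_t\vee\sigma(I_t)$ form a filtration. Part (ii) therefore says that, under $Q$, the ancestral path is a Markov chain with kernels $\kappa_t$. In particular, its law under $Q$ is equivalent to $\mathbb K$.

### 5.3 The law of the ancestral path

Let $\mathcal V$ be the set of paths $(\theta_t)_{t\ge0}$ in $D$ with $\sum_t\|\theta_t-\theta_{t-1}\|^2<\infty$.

**Theorem 1.** *Assume A.1 and A.2. Let $N,M\ge1$ and the kernels $\kappa_t$ be arbitrary.*

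*(a) The restrictions of $\mathbb L$ and $\mathbb K$ to $\mathcal V$ are equivalent.*

*(b) Suppose that there is $b<\infty$ such that the jittering chain, started at any time $s$ from any point of $D$, satisfies*
$$E\sum_{t>s}\|\zeta_t-\zeta_{t-1}\|^2\le b.\tag{7}$$
*Then $\mathbb L$ and $\mathbb K$ are equivalent. Moreover, $E_P\sum_tR_t^2\le C$, where $C$ depends only on $N,M,a,L,b$ and $\operatorname{diam}D$.*

**Proof.** (a) Let $\Omega_0=\{\sum_tR_t^2<\infty\}$. By Lemma 2(i),
$$\log H_t=(H_t-1)+O(R_t^2)=-(H_t^{-1}-1)+O(R_t^2),\tag{8}$$
with deterministic constants. Given $\mathcal G_t$, the variable $H_t-1$ has mean zero under $P$, and $H_t^{-1}-1$ has mean zero under $Q$. Both are $O(R_t)$. By (P2), $Z_t$ has a limit in $(0,\infty)$ on $\Omega_0$, a.s. under both measures. By (P3), $P$ and $Q$ are equivalent on $\Omega_0$.

In view of Lemma 2(ii), it remains to show that $\Omega_0=\{\vartheta\in\mathcal V\}$ a.s. under both measures. One inclusion follows from $\|\vartheta_t-\vartheta_{t-1}\|\le R_t$.

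For the other, let $J_t=\max_i\|\bar\theta_t^{(i)}-\theta_{t-1}^{(i)}\|$, let $l_t$ be the first index attaining this maximum, and let $\chi_t$ be the indicator of $S_{t,l_t}$. Under either measure, $E[\chi_t|\mathcal G_t]\ge q^2$. When $\chi_t=1$, we have $I_{t-1}=l_t$ and all the $\theta_t^{(i)}$ coincide. Hence
$$\chi_tJ_t^2\le\|\vartheta_t-\vartheta_{t-1}\|^2,\qquad R_{t+1}\le(1-\chi_t)R_t+2J_{t+1}.\tag{9}$$
On $\{\vartheta\in\mathcal V\}$, the first inequality and (P1) give $\sum J_t^2<\infty$. With $\Sigma_n=\sum_{t\le n}R_t^2$, the second inequality and Minkowski's inequality give
$$\sqrt{\Sigma_n}\le\operatorname{diam}D+\Big(\sum_{t\le n}(1-\chi_t)R_t^2\Big)^{1/2}+2\Big(\sum_tJ_t^2\Big)^{1/2}.$$
If $\Sigma_n\to\infty$, then (P1) bounds the middle sum by $(1-q^2+o(1))\Sigma_n$, which is a contradiction. This proves (a).

(b) Fix $s$ and condition on $\mathcal F_s$. The constants below are deterministic and do not depend on $s$. Lemma 2(ii), (7) and (9) give $E_Q\sum_{t>s}J_t^2\le b/q^2$. Put $r_n^2=E_Q\sum_{s<t\le n}R_t^2$. By (9) and Minkowski's inequality,
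$$r_n\le\operatorname{diam}D+\sqrt{1-q^2}\;r_n+2\sqrt b/q,$$
so $\sup_nr_n\le C$. From (8), the orthogonality of martingale increments and Fatou's lemma, we also get $E_Q|\log(Z_\infty/Z_s)|\le C$.

By Markov's inequality, there is a constant $C_1$ such that the event
$$\Big\{\sum_{t>s}R_t^2\le C_1,\quad Z_\infty/Z_s\le e^{C_1}\Big\}$$
has conditional $Q$-probability at least $1/2$. By (P3),
$$P\Big(\sum_{t>s}R_t^2\le C_1\,\Big|\,\mathcal F_s\Big)\ge\tfrac12e^{-C_1}.$$
Apply this bound at the successive stopping times at which the sum has grown by more than $C_1$. It follows that
$$P\Big(\sum_tR_t^2>k\big(C_1+(\operatorname{diam}D)^2\big)\Big)\le\big(1-\tfrac12e^{-C_1}\big)^k,\qquad k\ge1.$$
This proves the moment bound. In particular, $\mathbb L(\mathcal V)=1=\mathbb K(\mathcal V)$, and (a) completes the proof. □

Resampling can only act on differences between particles. Under (7), the total supply of squared differences is finite, so an infinite record of observations can do no more than reweight the paths of the jittering chain.

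### 5.4 Parameter identification

**Theorem 2.** *Assume A.1 and A.2, and let $\kappa$ be given by (1) with $\bar\kappa$ centred and non-degenerate. For all $N,M\ge1$ and $\epsilon\in(0,1]$, there is a random point $\theta_\infty\in\partial D$ such that*
$$\max_i\|\theta_t^{(i)}-\theta_\infty\|\to0\quad\text{a.s.}$$
*The law of $\theta_\infty$ is equivalent to the law of the limit of the $\bar\kappa$-chain started from $\mu_0$. The latter does not depend on $N$, $M$, $\epsilon$, the state–space model or the observations.*

**Proof.** The jittering chain is a bounded martingale. It converges a.s., and the orthogonality of its increments gives (7) with $b=(\operatorname{diam}D)^2$. Thus $\epsilon\,E\sum_tv(\zeta_t)\le b$, and $v(\zeta_t)\to0$ a.s. By non-degeneracy, the limit lies on $\partial D$. Its law does not depend on $\epsilon$, which only affects the times of the jumps.

By Theorem 1(b), $\vartheta_t$ converges a.s. to a boundary point with an equivalent law. Finally, $\max_i\|\theta_t^{(i)}-\vartheta_t\|\le R_t\to0$. □

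**Corollary 1.** *In the setting of Theorem 2, suppose that $\mu_t\to\delta_{\theta_*}$ weakly, with $\theta_*$ in the interior of $D$. There is a Lipschitz function $h:D\to[0,1]$ such that, for all $N,M,\epsilon$ and $1\le p<\infty$,*
$$\lim_{t\to\infty}\|(h,\mu_t^N)-(h,\mu_t)\|_p=1.$$
*Moreover, for any metric $\mathsf d$ of weak convergence,*
$$\lim_{t\to\infty}E\,\mathsf d(\mu_t^N,\delta_{\theta_*})\ge\min_{\theta\in\partial D}\mathsf d(\delta_\theta,\delta_{\theta_*})>0.$$

**Proof.** Take $h(\theta)=\min\{1,\operatorname{dist}(\theta,\partial D)/\operatorname{dist}(\theta_*,\partial D)\}$. Both claims follow from Theorem 2 by bounded convergence. □

**Remark 2.** Exact centring is not needed. Let $D=[0,1]$ and $2<\lambda<e$. For $0<\theta\le1/2$, let $\bar\kappa(\theta,\cdot)$ be uniform on $(0,\min\{\lambda\theta,1\})$. Use the mirror image for $\theta>1/2$, and make the endpoints absorbing. Near the boundary, this kernel is biased inwards.

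Write $\delta(\theta)=\min\{\theta,1-\theta\}$. A jump has length at most $\lambda\delta(\theta)$. It multiplies the mean of $\delta^\eta$ by at most $\lambda^\eta/(1+\eta)$, which is less than 1 for small $\eta>0$. Hence (7) holds and the chain converges to an endpoint. By Theorem 1(b), so does the filter.

**Remark 3.** The simulations in [4] use a Gaussian truncated to $D$ itself. That kernel is not centred, its density is bounded below on $D$, and it does not satisfy (7). Theorem 2 does not apply to it.

## 6 Time spent in the interior

The constants in Section 5 are very large, so one might hope that the collapse only matters on an astronomical time scale. We now show that, for natural kernels, it matters on a polynomial one.

### 6.1 Notation and assumptions

**A.3.** The model is time-homogeneous, and $g_\theta(\cdot|x)$ is a probability density with respect to a measure $\nu$ on the observation space $\mathcal Y$. Assumptions A.1 and A.2 hold uniformly over $y\in\mathcal Y$. In addition:

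- There are $m\ge1$ and $\epsilon_\tau>0$ such that $\tau_\theta^m(\cdot|x)\ge\epsilon_\tau\tau_\theta^m(\cdot|x')$ for all $\theta,x,x'$.
- Distinct parameters give distinct stationary laws of the observation process.
- The observations are generated by the model with an interior parameter $\theta_*$.
- The prior $\mu_0$ has a density, which is bounded away from 0 near $\theta_*$.

**A.4.** $D=[0,1]^d$, and $\kappa$ is given by (1) with $0<\epsilon\le N^{-1/2}$. There is $c_0>0$ such that, for $\theta\in(0,1)^d$, the law $\bar\kappa(\theta,\cdot)$ has mean $\theta$ and a density that vanishes outside $B_\theta=D\cap(2\theta-D)$ and is at least $c_0/\operatorname{vol}(B_\theta)$ on $B_\theta$.

The mixing condition is the one in [4]. For an example with $d=1$, take $\mathcal X=\mathcal Y=[0,1)$, $\nu(dy)=\frac32dy$ and
$$\tau_\theta(dx|x')=\big(1+\tfrac\theta2\cos2\pi(x-x')\big)dx,\qquad g(y|x)=\tfrac23\big(1+\tfrac12\cos2\pi(y-x)\big).$$
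Here $\theta$ is identified by the stationary mean $E\cos2\pi(Y_2-Y_1)=\theta/64$.

Every symmetrically truncated non-singular Gaussian satisfies A.4. Under A.4, the particles stay in the open cube a.s., and *a jump at most doubles each $\theta_j$ and each $1-\theta_j$*, where $\theta_j$ now denotes the $j$-th coordinate of $\theta$. In Sections 6.1–6.3 and in the appendices, constants do not depend on $N$, $M$ or $\epsilon$, and $\mathcal F_t$ includes all the variables generated up to time $t$.

Fix a starting time $s$. The *line* $\ell_t^{(i)}$ of particle $i$ at time $t\ge s$ consists of the index of its ancestor at time $s$ and the parameter values of its ancestors at times $s,\dots,t$. Put
$$\hat p_{s,t}=\prod_{n=s+1}^t\frac1N\sum_iU_n^{(i)}\le1,\qquad \gamma_t(f)=\frac{\hat p_{s,t}}{NM}\sum_{i,j}f(\ell_t^{(i)},x_t^{(i,j)}).$$
For fixed observations, average successively over the outer resampling, the inner resampling, the propagation and the jittering. This gives the usual unbiasedness identity [3, 7],
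$$E[\gamma_t(f)|\mathcal F_{t-1}]=\gamma_{t-1}(\mathsf Q_tf),\qquad \mathsf Q_tf(\ell,x)=\iint f((\ell,\theta'),x')\,g_{\theta'}(y_t|x')\,\tau_{\theta'}(dx'|x)\,\kappa(\theta,d\theta'),\tag{10}$$
where $\theta$ is the last value in $\ell$.

Let $\mathbb P_i$ describe the following model: $\zeta$ is a jittering chain started at $\theta_s^{(i)}$, the state $X_s$ is uniform among the $x_s^{(i,j)}$, and the pair $(X_n,Y_n)$ is generated with parameter $\zeta_n$ for $n>s$. Let $n_{\mathcal S}$ be the number of particles at time $t$ whose line belongs to a set $\mathcal S$. Iterating (10) and integrating over $y=y_{s+1:t}$ in a set $\mathcal A$, we obtain
$$\int_{\mathcal A}E[\hat p_{s,t}\,n_{\mathcal S}\,|\,\mathcal F_s,y]\ \nu^{\otimes(t-s)}(dy)=\sum_{i=1}^N\mathbb P_i\big((i,\zeta_{s:t})\in\mathcal S,\ Y_{s+1:t}\in\mathcal A\big).\tag{11}$$

### 6.2 Auxiliary results

Assumptions A.3 and A.4 are in force throughout this subsection. The first lemma is a standard construction of tests, proved in Appendix A.

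**Lemma 3.** *Let $O$ be a relatively open neighbourhood of a point $\theta^\circ\in D$. There are a relatively open neighbourhood $O'\subseteq O$ of $\theta^\circ$ and sets $\mathcal A_n\subseteq\mathcal Y^n$ such that, under the model with parameter $\theta$ and any initial state,*
$$P_\theta(Y_{1:n}\notin\mathcal A_n)\le Ce^{-cn}\ \text{ if }\theta\in O',\qquad P_\theta(Y_{1:n}\in\mathcal A_n)\le Ce^{-cn}\ \text{ if }\theta\notin O.$$

A short run of misleading observations can therefore remove every particle that is far from $\theta^\circ$.

**Lemma 4.** *Let $O$ and $O'$ be as in Lemma 3. For large $N$, there is $T\le C\log N$ with the following property. If a particle $i_0$ lies in $O'$ at time $s$, then with conditional probability at least $N^{-C}$, at time $s+T$:*

*(i) some particle descends from $i_0$ without any jump;*

*(ii) every line meets $O$ and has at most four jumps.*

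**Proof.** Take $n=\lceil3c^{-1}\log N\rceil$, with $c$ from Lemma 3. Put $T=5n$ and $\mathcal A=(\mathcal A_n)^5$. Let $\mathcal S_1$ consist of the constant line from $i_0$. Let $\mathcal S_2$ consist of the lines that avoid $O$ or have at least five jumps. Since $\hat p_{s,s+T}\le1$ and $n_{\mathcal S_1}\le N$,
$$1_{\{\text{(i) and (ii)}\}}\ge\hat p_{s,s+T}\Big(\frac{n_{\mathcal S_1}}N-n_{\mathcal S_2}\Big).$$

The jittering chain makes five or more jumps with probability at most $(\epsilon T)^5$. If it makes at most four and avoids $O$, then it is constant, with a value outside $O$, on one of the five blocks of length $n$. By (11) and Lemma 3,
$$\int_{\mathcal A}P(\text{(i) and (ii)}\,|\,\mathcal F_s,y)\,\nu^{\otimes T}(dy)\ge\frac{(1-\epsilon)^T(1-5Ce^{-cn})}{N}-N\big((\epsilon T)^5+Ce^{-cn}\big).$$
Since $\epsilon\le N^{-1/2}$, the right-hand side is at least $1/(4N)$ for large $N$. By A.1, the true conditional density of $Y_{s+1:s+T}$ given the past is at least $a^{-T}$. The required probability is therefore at least $a^{-T}/(4N)$. □

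Next, a single particle can cross the cube while the others hardly move.

**Lemma 5.** *For every compact $K'\subset(0,1)^d$ there are $k$ and $c>0$ such that the following holds for large $N$, any observations and any Borel set $A\subseteq D$. If a particle lies in $K'$ at time $s$, then with conditional probability at least $c\,\epsilon^k\operatorname{vol}(A)$, at time $s+k$ one particle lies in $A$ and the lines of the other $N-1$ have at most two jumps each.*

**Proof.** Choose $\delta\le1/4$ with $K'\subseteq K_\delta=[\delta,1-\delta]^d$. From any point of $K_\delta$, the density of $\bar\kappa$ is at least $c_0$ on the sup-norm ball of radius $\delta$. By chaining such balls, for some $k$ the $(k-1)$-step density is bounded below on $K_\delta\times K_\delta$.

Every $\theta'\in D$ belongs to $B_\theta$ for all $\theta$ in a sub-cube of $K_\delta$ of side $1/4$: take $\theta_j\in[\frac14,\frac12]$ if $\theta_j'\le\frac12$, and $\theta_j\in[\frac12,\frac34]$ otherwise. Hence $\bar\kappa^k(\theta,A)\ge c\operatorname{vol}(A)$ for $\theta\in K'$.

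Mark the given particle and define modified dynamics $\tilde P$ for $k$ steps. At each step the marked particle is forced to jump. The outer resampling is conditioned to give it exactly one offspring, which inherits the mark. Its normalised weight $w$ satisfies $w\ge1/(aN)$ and $w/(1-w)\le a/(N-1)$. The conditioning event thus has probability $Nw(1-w)^{N-1}\ge e^{-a}/a$. Consequently, $P\ge(\epsilon e^{-a}/a)^k\tilde P$ on these $k$ steps.

Under $\tilde P$, the marked particle follows a $\bar\kappa$-chain, which we may draw in advance. Given this chain, each unmarked particle jumps with probability $\epsilon$. Whatever the weights, it has at most $a$ offspring on average. The expected number of unmarked lines with three or more jumps is therefore at most $Na^kk^3\epsilon^3$, which is at most $1/2$ for large $N$. □

Finally, a polynomially small neighbourhood of a vertex is a trap.

**Lemma 6.** *Let $0<\delta\le1/2$. There is $c>0$ such that, with $\sigma=c\,\epsilon^2/(N^2M)^2$, the following holds for any observations. If all particles lie in $(0,\sigma]^d$ at some time, then with conditional probability at least $1/2$ they stay in $(0,\delta)^d$ forever.*

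**Proof.** Take the starting time to be 0, assume $c<\delta$, and let $V(\theta)=\sum_j\sqrt{\theta_j}$. For $\theta\in(0,\delta)^d$, the law $\bar\kappa(\theta,\cdot)$ is a mixture of the uniform law on $\prod_j[0,2\theta_j]$, with weight $c_0$, and another law with mean $\theta$. The uniform component multiplies the mean of $V$ by $2\sqrt2/3<19/20$. By Jensen's inequality, the other component does not increase it. Hence
$$\kappa V\le(1-c_0\epsilon/20)V\quad\text{on }(0,\delta)^d.$$

Consider the neutral system in which step (a) is unchanged, but the transitions and weights are computed with the parameter 0. Its ancestor indices are independent of the jittering noise, so, given these indices, every line is a jittering chain. Let $\varsigma$ be the first time at which some $\bar\theta_t^{(i)}$ leaves $(0,\delta)^d$ in this system. Then
$$W:=E\sum_{t=1}^{\varsigma}\sum_iV(\bar\theta_t^{(i)})\le\sum_{t\ge1}N(1-c_0\epsilon/20)^t\,d\sqrt\sigma\le\frac{20\,dN\sqrt\sigma}{c_0\epsilon}.$$
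In particular, $P(\varsigma<\infty)\le W/\sqrt\delta$.

Couple the algorithm with the neutral system step by step. By (2) and $\|\theta\|\le V(\theta)$, the coupling fails before $\varsigma$ with probability at most $L_1W$. Since $L_1=3aLNM$, the sum of the two probabilities is at most $1/2$ when $c$ is small. □

### 6.3 Polynomial bounds

**Theorem 3.** *Assume A.3 and A.4. Let $K\subset(0,1)^d$ be a compact neighbourhood of $\theta_*$, and let*
$$\mathcal T=\#\{t\ge0:\mu_t^N(K)>0\}.$$
*There are $c>0$ and $\beta,N_0<\infty$ such that, for all $N\ge N_0$, $M\ge1$ and $0<\epsilon\le N^{-1/2}$,*
$$c\,N^{1/(2d+1)}\le E\,\mathcal T\le(M/\epsilon)^\beta.$$
*The expectation is over both the observations and the algorithm.*

**Proof.** The lower bound is proved in Appendix B. For the upper bound, we first move the cloud towards the face $\theta_1=1$. This clears the neighbourhood of the origin, so that a single particle sent there has no competitors.

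Apply Lemma 3 to $O_1=\{\theta_1>1-2^{-11}\}$ at the point $(1,\dots,1)$, and to $O_0=\{\theta_1<1/2\}$ at the origin. Let $O_1'$ and $O_0'$ be the resulting neighbourhoods. Fix a compact cube $K_1\subset O_1'\cap(0,1)^d$ of positive volume. Choose $\delta\le1/2$ such that $K\cap(0,\delta)^d=\emptyset$, and take $\sigma$ from Lemma 6. For large $N$, $(0,\sigma/16]^d\subset O_0'$.

Suppose that some particle lies in $K$, and consider the following consecutive events.

1. By Lemma 5, a particle reaches $K_1$.
2. By Lemma 4 for $O_1$, some particle is still in $K_1$, and all particles satisfy $1-\theta_1<2^4\cdot2^{-11}=2^{-7}$.
3. By Lemma 5, one particle reaches $(0,\sigma/16]^d$, while all the others satisfy $1-\theta_1<2^{-5}$.
4. The event of Lemma 4 for $O_0$ occurs. A line that starts from one of the other particles and has at most four jumps keeps $1-\theta_1<1/2$, so it cannot meet $O_0$. Hence all particles descend from the one in $(0,\sigma/16]^d$, with at most four jumps. They all lie in $(0,\sigma]^d$.
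5. By Lemma 6, no particle ever returns to $K$.

The first four events take $T_0\le C\log N$ steps. All five occur with conditional probability at least $\eta_N=c\,\epsilon^C\sigma^dN^{-C}$.

Apply this at successive visits to $K$ that are more than $T_0$ steps apart. The number of such visits is dominated by a geometric variable with mean $1/\eta_N$, so $E\,\mathcal T\le(T_0+1)/\eta_N$. Since $N_0\le N\le\epsilon^{-2}$, this is at most $(M/\epsilon)^\beta$ for a suitable $\beta$. □

In particular, for $M=N$ and $\epsilon=N^{-p/2}$,
$$\frac1T\sum_{t=1}^TE\,\mu_t^N(K)\le\frac{N^{\beta(1+p/2)}}{T}.$$
Beyond a polynomial horizon, the filter gives no mass to $K$ at most time steps.

### 6.4 Jittering on the logit scale

A random walk on the logit scale does not satisfy (7), and the particles can come back from the vicinity of the boundary. However, they do so too rarely.

**Theorem 4.** *Fix the observations and assume A.1 and A.2. Let $D=[0,1]^d$ and $\mu_0(\partial D)=0$. Let $\kappa$ be given by (1), where a jump adds independent centred Gaussian variables, with fixed positive variances, to the logits $\log(\theta_j/(1-\theta_j))$. For all $N,M\ge1$, $\epsilon\in(0,1]$ and compact $K\subset(0,1)^d$, there is $C<\infty$ such that*
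$$E\,\#\{t\le T:\mu_t^N(K)>0\}\le C\sqrt T\qquad\text{for all }T\ge1.$$

**Proof.** Constants may now depend on $N$, $M$ and $\epsilon$. Let $1\le s_0<s_1<\dots$ be the sweep times. At time $s_n$ all particles coincide. Let $z_n$ be the logit of their first coordinate, put $\Delta_n=z_{n+1}-z_n$, and write $P_n$ and $E_n$ for conditioning on the past at time $s_n$.

For all $t$ and $i$, draw the Gaussian increment $\xi_t^{(i)}$ of the first logit, whether or not it is used. Put
$$G_n=\sum_{s_n<t\le s_{n+1}}\Big(1+\sum_i|\xi_t^{(i)}|\Big).$$
Between $s_n$ and $s_{n+1}$, all first logits stay within $G_n$ of $z_n$. The gaps between sweeps have geometric tails, so Minkowski's inequality gives $E_nG_n^k\le C_k$ for every $k$.

We need two properties of $\Delta_n$. First, particle 1 may jump and sweep immediately, so
$$P_n(\Delta_n\in\cdot)\ge\epsilon q\,P(\xi_1^{(1)}\in\cdot).\tag{12}$$
Second,
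$$|E_n\Delta_n|\le C(1+|z_n|)^{-4}.\tag{13}$$

To prove (13), couple the algorithm with the system whose transitions and weights use the first coordinate frozen at its value at time $s_n$. Let $\Delta_n'$ and $G_n'$ be the analogues of $\Delta_n$ and $G_n$ in that system. Changing the signs of all the $\xi_t^{(i)}$ leaves its ancestor indices unchanged, so $E_n\Delta_n'=0$.

While the first logits stay within $|z_n|/2$ of $z_n$, the first coordinates differ from the frozen value by at most $e^{-|z_n|/2}$. By (2), the coupling fails before the block is completed with probability at most
$$P_n(G_n'>|z_n|/2)+L_1q^{-1}e^{-|z_n|/2}\le C(1+|z_n|)^{-8}.$$
The Cauchy–Schwarz inequality, applied to $\Delta_n-\Delta_n'$, gives (13).

Now let $F(z)=\big(1+\max\{|z|-r,0\}^2\big)^{1/2}$. This function is convex and continuously differentiable, with $|F'|\le1$. The remainder $F(z+\Delta)-F(z)-F'(z)\Delta$ is always non-negative. If $|z|\ge r$ and $\Delta$ is an outward step of length at least 1, the remainder is at least $2^{-5/2}(1+|z|)^{-3}$, whatever the value of $r$. By (12) and (13), we can therefore fix $r$ so large that
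$$E_nF(z_{n+1})-F(z_n)\ge c(1+|z_n|)^{-3}\tag{14}$$
whenever $|z_n|\ge r$. On $[-r,r]$ we have $F'=0$, so (12) gives (14) there as well, with a smaller $c$.

By (13), $E_n[z_{n+1}^2-z_n^2]\le C$, and hence $E_0|z_T|\le|z_0|+C\sqrt T$. Since $F(z)-|z|$ is bounded, summing (14) yields
$$\sum_{n<T}E(1+|z_n|)^{-3}\le C\sqrt T.$$

Let $r_K$ bound the absolute value of the first logit on $K$. The number of visits to $K$ during $[s_n,s_{n+1})$ is at most $G_n1_{\{G_n\ge|z_n|-r_K\}}$, whose conditional mean is at most $C(1+|z_n|)^{-3}$. Since $s_T>T$ and $Es_0\le1/q$, the result follows. □

## 7 Conclusions

We have studied the nested particle filter with a fixed number of particles, for models with bounded likelihoods and Lipschitz dependence on the parameters. When the jittering chain has uniformly bounded expected quadratic variation, every almost sure property of that chain is inherited by the surviving lineage, whatever the observations. For non-degenerate centred kernels, this forces the filter to a single boundary point. Under A.3 and A.4, with polynomial tuning, the expected time spent near the true parameter is only polynomial in $N$.

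The way in which a jittering kernel treats the boundary can therefore decide the long-run outcome, even when the true parameter is far from it. Symmetric truncation, mean-preserving Beta proposals and Gaussian random walks on the logit scale all fail over an infinite horizon.

The exponents in Theorem 3 do not match, and we have not determined the exact one. We have also not treated likelihoods that approach zero, or resampling schemes other than the multinomial one.

## Appendix A. Proof of Lemma 3

For a bounded measurable function $f$ of $k$ consecutive observations, let $\psi_f(\theta)$ be its stationary mean. By the mixing condition, $\psi_f(\theta)$ is the limit of $E_\theta f(Y_{n+1:n+k})$ as $n\to\infty$, uniformly in $\theta$. Each of these expectations is continuous in $\theta$, by A.2 and $\nu(\mathcal Y)\le a$. Hence $\psi_f$ is continuous.

By identifiability and the compactness of $D\setminus O$, there are a vector $f$ of finitely many such functions and $\eta>0$ with
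$$\|\psi_f(\theta)-\psi_f(\theta^\circ)\|\ge3\eta\quad\text{for all }\theta\notin O.$$
Let $O'=\{\theta:\|\psi_f(\theta)-\psi_f(\theta^\circ)\|<\eta\}$. Let $\mathcal A_n$ be the set of sequences for which the average of $f$ over all windows of length $k$ is within $2\eta$ of $\psi_f(\theta^\circ)$. The finitely many $n<k$ are absorbed into the constant $C$.

The Markov chain $(X_t,Y_{t-k+1:t})$ satisfies the condition of (P4) in $m+k$ steps, with constant $\epsilon_\tau$, for every $\theta$. Both bounds follow by applying (P4) to the components of $f$. □

## Appendix B. Proof of the lower bound in Theorem 3

Let $t=\lfloor c_1N^{1/(2d+1)}\rfloor$, where $c_1>0$ is a small constant. We show that, with probability at least $1/4$, some initial particle in $K$ has a descendant at time $t$ that has never jumped. This gives $E\,\mathcal T\ge t/4$.

Let $p_n(\theta)$ be the likelihood of $Y_{1:n}$, and put $p_n^*=p_n(\theta_*)$. By A.2, the laws of $Y_{1:t}$ under $\theta$ and $\theta_*$ are within $Ct\|\theta-\theta_*\|$ in total variation. Let $B\subseteq K$ be the ball of radius $c/t$ around $\theta_*$, and define the random set
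$$G=\big\{\theta\in B:\ |p_n(\theta)/p_n^*-1|\le1/2\ \text{ for all }n\le t\big\}.$$
The likelihood ratio is a martingale with mean 1. For small $c$, Doob's inequality gives $P(\theta\notin G)\le1/4$ for each $\theta\in B$. By Fubini's theorem and Markov's inequality,
$$\mu_0(G)\ge\mu_0(B)/2\ge ct^{-d}\tag{15}$$
with probability at least $1/2$.

Fix observations for which (15) holds, and take $s=0$ in (10). If $\ell$ is a constant line with value $\theta\in G$, put
$$h_n(\ell,x)=(1-\epsilon)^{t-n}p_\theta(y_{n+1:t}|X_n=x),$$
and put $h_n=0$ otherwise. Then $\mathsf Q_nh_n=h_{n-1}$, so $W_n=\gamma_n(h_n)/p_t^*$ is a martingale. Since $\epsilon t\le1/2$, its mean is at least $\mu_0(G)/4$.

By A.1 and the mixing condition, $p_\theta(y_{n+1:t}|X_n=x)$ varies with $x$ by a factor of at most $a^m/\epsilon_\tau$. For $\theta\in G$, it follows that
$$h_n\le C\,p_t(\theta)/p_n(\theta)\le C\,p_t^*/p_n^*.$$
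The increment $W_n-W_{n-1}$ is the sum of two centred averages of $N$ conditionally independent terms, one from steps (a) and (b) and one from step (c). Since $\hat p_{0,n}\le\hat p_{0,n-1}$ and $p_n^*\ge p_{n-1}^*/a$, each term is bounded by $C\hat p_{0,n-1}/p_{n-1}^*$. Similarly, $W_0$ is an average of $N$ independent terms bounded by $C$.

Let $\varsigma=\inf\{n:\hat p_{0,n}/p_n^*>8\}$. The preceding bounds show that $W_{\min\{t,\varsigma\}}$ has variance at most $Ct/N$. By (15) and Chebyshev's inequality, it vanishes with probability at most $Ct^{2d+1}/N$. This is at most $1/8$ when $c_1$ is small.

Finally, $\frac1N\sum_iU_n^{(i)}$ is a probability density in $y_n$, built from variables that are conditionally independent of $Y_n$ given the earlier observations. Hence $\hat p_{0,n}/p_n^*$ is a non-negative martingale with mean 1 under the joint law of the observations and the algorithm, and $P(\varsigma\le t)\le1/8$. Altogether,
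$$P(W_t>0)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$
On this event, some line is constant with a value in $G\subseteq K$. □
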